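# A Short Proof of Asymptotic Normality in Semiparametric Invertible Models with Feasible Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Santos (2011) studies a sieve minimum distance estimator for the model $Y_i=m(X_i,h_0(X_i,U_i),\theta_0)$, and deduces the asymptotic normality of $\sqrt n(\hat\theta-\theta_0)$ from the general theory of nonsmooth conditional moment models. We give a direct proof from four textbook inequalities, with the same limiting variance and the same growth conditions on the sieves. The main step is a coupling that supplies a first order condition without expanding the discontinuous criterion. The statement needs two corrections. Its density conditions must be read on the conditional support of $Y_i$, and the parameter space must permit small moves in both directions along the Riesz representers. The usual perturbation argument takes the latter for granted, and we show by example that the theorem is false if it is omitted.

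KEYWORDS: Sieve minimum distance, nonseparable models, asymptotic normality, coupling.

## 1 Introduction

A model that is strictly increasing in an independent scalar disturbance specifies every conditional quantile of the outcome. Santos (2011) uses this fact to estimate

$$Y_i=m(X_i,h_0(X_i,U_i),\theta_0),\tag{1}$$

where $m$ is known, $\theta_0$ is a vector, $h_0$ is an unknown function, and $U_i$ is uniform on $[0,1]$. He draws an independent quantile level $T_i$ for each observation and applies sieve minimum distance to the restriction

$$E[1\{Y_i\le m(X_i,h_0(X_i,T_i),\theta_0)\}-T_i\mid X_i,T_i]=0.$$

His main result, Theorem 4.1, is the asymptotic normality of the resulting $\hat\theta$. Its proof obtains consistency and a rate from Chen and Pouzo (2012), and then checks twelve groups of assumptions in order to invoke Theorem 3.1 of Chen and Pouzo (2009). The central difficulty is left to that theorem: the criterion is a step function of a growing number of parameters, and it must be controlled to order $o_p(n^{-1})$.

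This paper proves the result directly, in three steps.

1. The residuals depend on the parameter only through their conditional mean. A Vapnik–Chervonenkis bound then gives the rate of convergence, with no preliminary consistency argument.
2. Shifting the thresholds in the indicator functions has nearly the same effect on the *minimum* of the criterion as adding the shift to the residuals. Adding a shift changes the criterion by an exact quadratic, so we obtain a first order condition.
3. That condition concerns a scalar average of bounded functions, and Bernstein's inequality linearizes it.

We keep the estimator, the conclusion and the rate conditions of Santos (2011), but the printed statement needs two corrections. First, no density is bounded away from zero on the whole line, so we impose the density conditions on the conditional support. Second, his assumptions allow $h_0$ to lie on the boundary of its parameter space, where the conclusion can fail (Example 4.1). We therefore require the perturbations used in the standard argument to be feasible, or alternatively a primitive interiority condition (Assumption F). His rate theorem is recovered without Assumption F. We do not treat his bootstrap theorem.

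The closest earlier arguments are those of Ai and Chen (2003) and Chen and Pouzo (2009), from which we retain the idea of perturbing the estimator along a Riesz representer. Perturbation by convex combinations appears in Shen (1997). Later treatments, such as Chen and Pouzo (2015) and Chen, Liao and Wang (2023), establish a local quadratic approximation of the criterion uniformly over a neighborhood. Our second step makes such an approximation unnecessary, and to our knowledge it is new. It combines Lindeberg's replacement scheme and the Efron–Stein inequality with the device of viewing an optimal value as a function of one random input, familiar from isolation lemmas (Mulmuley et al., 1987; Beier and Vöcking, 2006). The first step uses entropy bounds common in series quantile regression (Belloni et al., 2019), and the third follows Huber (1967) and Pakes and Pollard (1989).

Section 2 defines the estimator, Section 3 gives its rate, and Section 4 establishes asymptotic normality. Section 5 concludes. The proofs are in the Appendix.

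## 2 The Estimator

Write $\alpha=(\theta,h)\in\mathcal A=\Theta\times\mathcal H$ with $\Theta\subset\mathbf R^{d_\theta}$, and let $\mathcal X\subset\mathbf R^{d_x}$ be the support of $X_i$. For $z=(x,t)\in\mathcal X\times[0,1]$, set $m_\alpha(z)=m(x,h(z),\theta)$. The numbered assumptions below are those of Santos (2011), with his numbering.

**Assumption 2.1.** *(i) Equation (1) holds with $m$ continuous and $U_i\sim U[0,1]$ independent of $X_i$; (ii) $\alpha_0=(\theta_0,h_0)\in\mathcal A$; (iii) $\partial_e m(x,e,\theta)>0$ on $\mathcal X\times\mathbf R\times\Theta$; (iv) $\partial_u h_0(x,u)>0$ on $\mathcal X\times(0,1)$.*

**Assumption 2.2.** *$P(m_\alpha(X_i,U_i)=m_{\alpha_0}(X_i,U_i))<1$ for every $\alpha\in\mathcal A\setminus\{\alpha_0\}$.*

With $Z=(X,T)$, the residual and its conditional mean are

$$\rho_\alpha=1\{Y\le m_\alpha(Z)\}-T,\qquad W_\alpha(Z)=E[\rho_\alpha\mid Z].$$

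We identify a function with its vector of $n$ sample values. We write $E_n$ for the sample mean, $\langle u,y\rangle_n=E_n[uy]$, and $\|y\|_n^2=\langle y,y\rangle_n$.

Let $p=(p_1,\dots,p_{k_n})'$ and $q=(q_1,\dots,q_{j_n})'$ be vectors of basis functions of $z$. The sieve is $\mathcal A_n=\Theta\times(\mathcal H\cap\operatorname{span}q)$. Let $\mathcal V\subset\mathbf R^n$ be spanned by the sample vectors of $p_1,\dots,p_{k_n}$, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. The estimator is any measurable choice of

$$\hat\alpha=(\hat\theta,\hat h)\in\arg\min_{\alpha\in\mathcal A_n}\|\Pi\rho_\alpha\|_n^2 .$$

## 3 Consistency and Rates

Let $\|h\|_2$ be the $L^2(Z)$ norm. Define $\|\alpha\|_2=\|\theta\|+\|h\|_2$ and $\|\alpha\|_\infty=\|\theta\|+\sup|h|$. The norm $\|\alpha\|_{c,\kappa}$ adds to $\|\theta\|$ the largest supremum norm of a derivative of $h$ of order at most $\kappa$. Also set

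$$\xi_{p,n}=\sup_z\|p(z)\|,\qquad \xi_{q,n}=\sup_z\|q(z)\|,\qquad b_{p,n}=k_n^{-r_p/(d_x+1)},\qquad b_{q,n}=j_n^{-r_q/(d_x+1)},$$

where $r_p,r_q>0$ are constants.

Let $f(\cdot|x)$ be the density of $Y$ given $X=x$. **All conditions on $f(\cdot|x)$ refer to its support** $[m_{\alpha_0}(x,0),m_{\alpha_0}(x,1)]$.

**Assumption 3.1.** *(i) The $(Y_i,X_i,T_i)$ are i.i.d.; (ii) $T_i$ is independent of $(Y_i,X_i)$ and has a density on $[0,1]$ bounded above and away from zero; (iii) $\mathcal X$ is compact and connected with Lipschitz boundary, and $X_i$ has a density on it bounded above and away from zero.*

**Assumption 3.2.** *(i) The eigenvalues of $E[pp']$ lie in a fixed compact subset of $(0,\infty)$; (ii) for a constant $C$ and some vectors $\gamma_n(\alpha)$, $\sup_{\alpha\in\mathcal A_n}|W_\alpha(Z)-\gamma_n(\alpha)'p(Z)|\le Cb_{p,n}$ a.s.; (iii) $j_n,k_n\uparrow\infty$, $k_n=o(n)$ and $\xi_{p,n}^2k_n=o(n)$.*

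**Assumption 3.3.** *(i) $\mathcal A$ is $\|\cdot\|_{c,\kappa}$-compact for an integer $\kappa>(d_x+1)/2$; (ii) the $\mathcal A_n$ increase, and they and $\mathcal A$ are closed and convex; (iii) $\bigcup_n\mathcal A_n$ is $\|\cdot\|_{c,\kappa}$-dense in $\mathcal A$; (iv) $f$ is bounded above and away from zero, and $\alpha\mapsto m_\alpha(z)$ is $\|\cdot\|_{c,\kappa}$-Lipschitz with a constant in $L^2(Z)$.*

Let $\bar{\mathcal H}$ be the closed linear span of $\mathcal H$ in $L^2(Z)$. For a direction $v=(v_\theta,v_h)\in\mathbf R^{d_\theta}\times\bar{\mathcal H}$, define

$$\dot m[v](z)=(\partial_\theta m)'v_\theta+(\partial_e m)\,v_h(z),\qquad Dv(z)=f(m_{\alpha_0}(z)|x)\,\dot m[v](z),$$

with the derivatives evaluated at $(x,h_0(z),\theta_0)$. Let $\iota_l$ denote the $l$th unit vector, and let $h_l^*$ minimize $\|D(\iota_l,-h)\|_2$ over $h\in\bar{\mathcal H}$. Collect these functions in a vector $h^*$, collect the $R_l=D(\iota_l,-h_l^*)$ in a vector $R$, and put $\Gamma=E[RR']$.

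Each $R_l$ is orthogonal to $D(0,h)$ for all $h\in\bar{\mathcal H}$, and $Dv=R'v_\theta+D(0,v_h+h^{*\prime}v_\theta)$. Therefore

$$E[R\,Dv]=\Gamma v_\theta .\tag{2}$$

**Assumption 3.4.** *(i) The derivatives of $m$ in $(e,\theta)$ up to order two exist and are continuous in $(x,e,\theta)$; (ii) $\Gamma$ is positive definite; (iii) each $\alpha\in\mathcal A$ is at $\|\cdot\|_\infty$-distance $O(b_{q,n})$ from $\mathcal A_n$.*

Under these assumptions the factor multiplying $v_h$ in $Dv$ is bounded above and away from zero, so the minimizers $h_l^*$ exist. Set

$$b_n=b_{p,n}+b_{q,n},\qquad \delta_n=\sqrt{k_n/n}+b_n .$$

**Theorem 3.1.** *Under Assumptions 2.1, 2.2 and 3.1–3.4, $\|\Pi\rho_{\hat\alpha}\|_n=O_p(\delta_n)$ and $\|\hat\alpha-\alpha_0\|_2=O_p(\delta_n)$.*

Consistency in $\|\cdot\|_{c,\kappa}$ follows, since the two norms induce the same topology on the compact set $\mathcal A$.

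## 4 Inference

For $\lambda\in\mathbf R^{d_\theta}$, the Riesz representer of $\lambda'\theta$ is $v^\lambda=(\Gamma^{-1}\lambda,\,-h^{*\prime}\Gamma^{-1}\lambda)$. It satisfies $Dv^\lambda=\lambda'\Gamma^{-1}R$.

**Assumption 4.1.** *(i) $\partial_yf(y|x)$ exists and is uniformly bounded; (ii) for each $\lambda$, $v_h^\lambda$ is uniformly within $O(b_{q,n})$ of an element of $\operatorname{span}q$, and $Dv^\lambda$ is a.s. uniformly within $O(b_{p,n})$ of an element of $\operatorname{span}p$.*

**Assumption 4.2.** *(i) $\theta_0$ is interior to $\Theta$; (ii) $h^*$ is bounded; (iii) the eigenvalues of $E[qq']$ lie in a fixed compact subset of $(0,\infty)$; (iv) $k_n^5\xi_{q,n}^2+k_n^2\xi_{q,n}^4=o(n)$, $\xi_{q,n}b_n^5=o(n^{-2})$ and $\xi_{q,n}b_n=o(n^{-1/4})$.*

Call a bounded direction $v$ *feasible* if at least one of the following holds:

- **(a)** $\alpha_0\pm cv\in\mathcal A$ for some $c>0$.
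- **(b)** There are nonrandom $v_n$ with $\|v_n-v\|_\infty=O(b_n)$ such that $P(\hat\alpha+\epsilon_nv_n\in\mathcal A_n)\to1$ for every real sequence $\epsilon_n=o(n^{-1/2})$.

**Assumption F.** *Each $v^\lambda$ is feasible.*

Assumption F is not listed in Santos (2011). The standard perturbation argument compares the criterion at $\hat\alpha$ with its values at $\hat\alpha\pm\epsilon_nv_n$, and (b) says only that these points belong to the sieve. Condition (a) is a primitive alternative that allows the constraint to bind at $\hat h$. When $\mathcal H$ is a norm ball, it holds if $\theta_0$ is interior, $h_0$ is strictly inside the ball, and each $h_l^*$ has finite norm.

**Theorem 4.1.** *Under Assumptions 2.1, 2.2, 3.1–3.4, 4.1, 4.2 and F,*

$$\sqrt n(\hat\theta-\theta_0)=-\Gamma^{-1}\frac1{\sqrt n}\sum_{i=1}^nR(Z_i)\big(1\{U_i\le T_i\}-T_i\big)+o_p(1)\ \xrightarrow{L}\ N(0,\Sigma),$$

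*where $\Sigma=\Gamma^{-1}\Omega\Gamma^{-1}$ and $\Omega=E[R(Z)R(Z)'T(1-T)]$.*

### 4.1 The First Order Condition

The key is the following finite sample inequality. Its bound does not depend on the size or complexity of the set $S$.

**Lemma 4.1.** *Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. Fix an orthogonal projection $\Pi$ of rank at most $k$ and a vector $\tau\in[0,1]^n$, and write $\rho(w)_i=1\{U_i\le\tau_i+w_i\}-\tau_i$. Fix $r>0$, $\sigma\in[0,\infty)^n$ and $a\in[-r,r]^n$, with $a_i=0$ unless $2r\le\tau_i\le1-2r$. Let $S$ be a nonrandom, nonempty, compact set of pairs $(w,\tilde w)\in\mathbf R^n\times\mathbf R^n$ satisfying*

$$|w_i|\le r,\qquad|\tilde w_i-w_i-a_i|\le\sigma_i\qquad(1\le i\le n).$$

*Then*

$$E\Big|\inf_S\|\Pi\rho(\tilde w)\|_n-\inf_S\|\Pi(\rho(w)+a)\|_n\Big|\le2\sqrt k\,\|\sigma\|_n+3\sqrt{kr/n}.$$

The proof rotates each $U_i$ within a short interval around $\tau_i$. This preserves the law of the sample, and it converts a shift of the thresholds into an additive term that is the same for every $w$. The lemma leads to an estimating equation in feasible directions.

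**Proposition 4.1.** *Let Assumptions 2.1, 2.2, 3.1–3.4, 4.1 and 4.2 hold. Let $v$ be feasible, and suppose $g=Dv$ is a.s. uniformly within $O(b_n)$ of a nonrandom $g_n\in\operatorname{span}p$. Then, with $\hat\alpha$ held fixed in the expectation,*

$$E[g\,D(\hat\alpha-\alpha_0)]=-E_n[g\rho_{\alpha_0}]+o_p(n^{-1/2}).$$

### 4.2 The Role of Feasibility

A nuisance parameter on the boundary can change the limit law of the other parameters (Andrews, 1999). The numbered assumptions do not exclude this.

**Example 4.1.** Let $X,U,T$ be independent and uniform on $[0,1]$, and take

$$m(x,e,\theta)=e+\theta x\sin(\pi e),\qquad\Theta=[-\tfrac1{10},\tfrac1{10}],\qquad\mathcal H=\{u+a\sin(\pi u):0\le a\le\tfrac1{10}\},$$

with true values $\theta_0=a_0=0$. Let $p$ consist of the orthonormal tensor Legendre polynomials, ordered by maximal degree. Let $q=(u,\sin\pi u,\cos\pi x,\cos2\pi x,\dots)'$ and $k_n\asymp j_n\asymp n^{1/10}$. ■

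**Proposition 4.2.** *Example 4.1 satisfies Assumptions 2.1, 2.2, 3.1–3.4, 4.1 and 4.2, but $\sqrt n(\hat\theta-\theta_0)$ does not converge in law to $N(0,\Sigma)$. If the range of $a$ is enlarged to $[-\frac1{10},\frac1{10}]$, all the assumptions of Theorem 4.1 hold.*

## 5 Conclusion

With the density conditions imposed on the support and the Riesz directions feasible, the normality theorem of Santos (2011) has a direct proof under its original rate conditions. The simplification comes from comparing minimum values of the criterion instead of approximating it uniformly. The argument relies on exogeneity, which makes the thresholds nonrandom given the conditioning variables, and it does not cover instrumental variable models.

## APPENDIX

We use the following notation.

| Symbol | Meaning |
|---|---|
| $A\lesssim B$ | $A\le CB$ for a constant $C$ not depending on $n$, $\alpha$ or $z$ |
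| $k,\ j,\ b,\ \delta,\ \xi$ | $k_n,\ j_n,\ b_n,\ \delta_n,\ \xi_{q,n}$ |
| $\rho_0,\ \hat\rho$ | $\rho_{\alpha_0},\ \rho_{\hat\alpha}$ |

All random suprema and infima below are of jointly Borel functions over finite dimensional Borel sets, so they are universally measurable. Besides the central limit theorem, we use four standard inequalities.

**(I1) Symmetrization and Dudley's bound.** Let $V_1,\dots,V_n$ be independent and $k\ge1$. Suppose that, for every realization, the vectors $(\phi_{s,i}(V_i))_{i\le n}$ lie in the unit ball of $\|\cdot\|_n$ and can be covered by $(C/\eta)^{Ck}$ balls of radius $\eta$, for every $\eta\in(0,1)$. Then

$$E\sup_s\Big|\frac1n\sum_i\big(\phi_{s,i}(V_i)-E\phi_{s,i}(V_i)\big)\Big|\lesssim\sqrt{k/n}.$$

See van der Vaart and Wellner (1996), Lemma 2.3.6 and Corollary 2.2.8.

**(I2) The Vapnik–Chervonenkis bound.** Let $\mathcal V\subset\mathbf R^n$ be a subspace of dimension at most $k$, let $c\in\mathbf R^n$, and let $\mu$ be a measure on $\{1,\dots,n\}$ of mass at most one. For $\eta\in(0,1)$, the functions $i\mapsto1\{c_i\le y_i\}$, $y\in\mathcal V$, can be covered by $(C/\eta)^{Ck}$ balls of radius $\eta$ in $L^2(\mu)$, with $C$ universal. See the same source, Lemmas 2.6.15 and 2.6.18 and Theorem 2.6.4.

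**(I3) Bernstein's maximal inequality.** For an i.i.d. sample and $M$ functions with $|\phi|\le C$ and $E\phi^2\le s$,

$$E\max_\phi|(E_n-E)\phi|\lesssim\sqrt{s\log(1+M)/n}+\log(1+M)/n .$$

See van der Vaart (1998), Lemma 19.33.

**(I4) The Efron–Stein inequality.** If a function of independent variables changes by at most $c_i$ when its $i$th argument changes, its variance is at most $\frac14\sum_ic_i^2$. See Boucheron et al. (2013), Corollary 3.2.

We first express the residuals in terms of $U$. Extend $f(\cdot|x)$ beyond its support by its endpoint values, and define

$$G(y|x)=\int_{m_{\alpha_0}(x,0)}^yf(s|x)\,ds,\qquad w_\alpha(z)=G(m_\alpha(z)|x)-t .$$

The function $G(\cdot|x)$ is strictly increasing, and $G(Y|X)=U$. Hence $U$ is independent of $Z$, $w_{\alpha_0}=0$, and

$$\rho_\alpha=1\{U\le T+w_\alpha(Z)\}-T,\qquad W_\alpha=\min\{1-t,\max\{-t,w_\alpha\}\}.\tag{3}$$

The gradient of $(e,\theta)\mapsto G(m(x,e,\theta)|x)$ is bounded on bounded sets, uniformly in $x$. Under Assumption 4.1(i) it is also uniformly Lipschitz on such sets. Since $\mathcal A$ is convex and bounded, for $\alpha=(\theta,h)$ and $\tilde\alpha=(\tilde\theta,\tilde h)$ in $\mathcal A$ we obtain

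$$|w_{\tilde\alpha}(z)-w_\alpha(z)|\lesssim\|\tilde\theta-\theta\|+|\tilde h(z)-h(z)|,\tag{4}$$

and, under Assumption 4.1(i),

$$\|w_{\tilde\alpha}-w_\alpha-D(\tilde\alpha-\alpha)\|_\infty\lesssim\|\tilde\alpha-\alpha\|_\infty\big(\|\alpha-\alpha_0\|_\infty+\|\tilde\alpha-\alpha_0\|_\infty\big).\tag{5}$$

**Lemma A.1.** *Under the assumptions of Theorem 3.1, $\|\alpha-\alpha_0\|_2\lesssim\|W_\alpha\|_2$ on $\mathcal A$.*

PROOF: Put $\Delta=m_\alpha-m_{\alpha_0}$ and $v=\alpha-\alpha_0$. We first show $\|v\|_2\lesssim\|\Delta\|_2$, along the lines of Santos (2011). By (2), $\|v_\theta\|\lesssim\|Dv\|_2$. Also $\|v_h\|_2\lesssim\|D(0,v_h)\|_2\lesssim\|Dv\|_2+\|v_\theta\|$. Taylor's theorem then gives

$$\|v\|_2\lesssim\|Dv\|_2\lesssim\|\dot m[v]\|_2\lesssim\|\Delta\|_2+\|v\|_\infty\|v\|_2 .$$

This proves the claim when $\|v\|_\infty$ is below a small constant. On the remaining compact part of $\mathcal A$, $\|\Delta\|_2$ is continuous, and it is positive by Assumptions 2.2 and 3.1(ii). So the claim holds there too.

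It remains to show that the truncation in (3) loses only a constant factor. The function $\Delta$ is bounded and Lipschitz in $t$, uniformly in $(x,\alpha)$, and $|\Delta|\lesssim|w_\alpha|$. Choose a constant $c>0$ such that $\psi=c|\Delta|$ is 1-Lipschitz in $t$ and $\psi\le\min\{|w_\alpha|,\frac12\}$. By (3), $|W_\alpha|\ge\min\{\psi,t,1-t\}$.

Fix $x$. The function $\psi(t)-t$ is nonincreasing and vanishes at some $s\in[0,\frac12]$. On $[s,\frac12]$ we have $|W_\alpha|\ge\psi$. On $[0,s]$ we have $|W_\alpha|\ge t$ and $\psi\le2s$, so

$$\int_0^s\psi^2\,dt\le4s^3\le12\int_0^sW_\alpha^2\,dt .$$

The interval $[\frac12,1]$ is symmetric. Integrating over $x$ and using Assumption 3.1(ii) gives $\|\Delta\|_2\lesssim\|W_\alpha\|_2$. ■

**Lemma A.2.** *Under the assumptions of Theorem 3.1, $\sup_{\alpha\in\mathcal A_n}\|\Pi(\rho_\alpha-W_\alpha)\|_n=O_p(\delta)$.*

PROOF: Condition on $Z_1,\dots,Z_n$. For $y\in\mathbf R^n$ put $\zeta(y)_i=1\{U_i\le y_i\}-P(U_i\le y_i)$. Since $0<U_i<1$ a.s., (3) gives $\rho_\alpha-W_\alpha=\zeta(T+W_\alpha)$.

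By Assumption 3.2(ii), $W_\alpha$ is coordinatewise within $\bar b=Cb$ of some $y\in\mathcal V$. Monotonicity then gives, coordinatewise,

$$\zeta(T+y-\bar b)-2\bar b\ \le\ \rho_\alpha-W_\alpha\ \le\ \zeta(T+y+\bar b)+2\bar b .$$

The norm $\|\Pi(\rho_\alpha-W_\alpha)\|_n$ is the supremum of $\langle u,\rho_\alpha-W_\alpha\rangle_n$ over the unit ball $\mathcal B$ of $\mathcal V$. Writing $u=u^+-(-u)^+$, we bound it, for all $\alpha\in\mathcal A_n$, by

$$2\bar b+\sum_{\pm}\ \sup_{u\in\mathcal B,\ y\in\mathcal V}\big|\langle u^+,\zeta(T+y\pm\bar b)\rangle_n\big| .$$

The ball $\mathcal B$ has an $\eta/2$-net with at most $(5/\eta)^k$ points. For each net point $u$, apply (I2) with radius $\eta/2$ and $\mu\{i\}=(u_i^+)^2/n$. This covers the vectors $(u_i^+1\{U_i\le T_i+y_i\pm\bar b\})_{i\le n}$ by $(C/\eta)^{Ck}$ balls of radius $\eta$. By (I1), both suprema have expectation $O(\sqrt{k/n})$. ■

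PROOF OF THEOREM 3.1: Take $\alpha_n\in\mathcal A_n$ with $\|\alpha_n-\alpha_0\|_\infty=O(b)$. Then $\|W_{\alpha_n}\|_\infty=O(b)$ by (3) and (4). Lemma A.2 gives

$$\|\Pi\hat\rho\|_n\le\|\Pi\rho_{\alpha_n}\|_n=O_p(\delta),$$

and a second application gives $\|\Pi W_{\hat\alpha}\|_n=O_p(\delta)$. The function $\hat y=\gamma_n(\hat\alpha)'p$ is within $Cb$ of $W_{\hat\alpha}$, so $\|\hat y\|_n=\|\Pi\hat y\|_n=O_p(\delta)$.

As in Newey (1997), the expected squared Frobenius norm of $E_n[pp']-E[pp']$ is at most $E\|p\|^4/n\lesssim\xi_{p,n}^2k/n\to0$. Hence $\|\hat y\|_2\le2\|\hat y\|_n$ with probability tending to one. It follows that $\|W_{\hat\alpha}\|_2=O_p(\delta)$, and Lemma A.1 finishes the proof. ■

PROOF OF LEMMA 4.1: Put $c_i=\|\Pi\iota_i\|_n$, so that $\sum_ic_i^2=\operatorname{tr}(\Pi)/n\le k/n$. Changing the $i$th indicator changes any of the norms in question by at most $c_i$.

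*Step 1: Replacement.* Replace $\tilde w$ by $w+a$ one coordinate at a time. At coordinate $i$, fix all $U_l$ with $l\ne i$. As functions of $U_i=u$, the infima after and before the replacement have the form

$$F(u)=\inf_{s\in S}\phi_s(1\{u\le y_s\}),\qquad\tilde F(u)=\inf_{s\in S}\phi_s(1\{u\le\tilde y_s\}),$$

where $|y_s-\tilde y_s|\le\sigma_i$ and $|\phi_s(1)-\phi_s(0)|\le c_i$. Both take values in $[\phi_*,\phi_*+c_i]$, where $\phi_*=\inf_s\min\{\phi_s(0),\phi_s(1)\}$. For any level $\ell$,

$$\{F<\ell\}=\bigcup_{s:\,\phi_s(1)<\ell}(-\infty,y_s]\ \cup\bigcup_{s:\,\phi_s(0)<\ell}(y_s,\infty).$$

Each of the two unions is empty or a half-line, and its endpoint moves by at most $\sigma_i$ when $y_s$ is replaced by $\tilde y_s$. Thus $\{F<\ell\}$ and $\{\tilde F<\ell\}$ differ by a set of measure at most $2\sigma_i$. Integrating over $\ell$ gives $\int|F-\tilde F|\,du\le2c_i\sigma_i$. Summing over $i$,

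$$E\Big|\inf_S\|\Pi\rho(\tilde w)\|_n-\inf_S\|\Pi\rho(w+a)\|_n\Big|\le2\sum_ic_i\sigma_i\le2\sqrt k\,\|\sigma\|_n.\tag{6}$$

*Step 2: Rotation.* Let $I_i=(\tau_i-2r,\tau_i+2r]\subset[0,1]$ if $a_i\ne0$, and let $I_i=\emptyset$ otherwise. If $U_i\notin I_i$, set $U_i^\circ=U_i$ and $J_i=0$. If $U_i\in I_i$, set

$$U_i^\circ=U_i-a_i+4rJ_i,$$

where $J_i\in\{-1,0,1\}$ is chosen so that $U_i^\circ\in I_i$. This rotation of $I_i$ preserves Lebesgue measure. For every $w_i\in[-r,r]$,

$$1\{U_i\le\tau_i+w_i+a_i\}=1\{U_i^\circ\le\tau_i+w_i\}+J_i.\tag{7}$$

To check (7), consider three cases.

- If $J_i=0$, then either $U_i^\circ=U_i-a_i$, or $U_i^\circ=U_i$ lies outside $(\tau_i-2r,\tau_i+2r]$. In both situations the indicators agree.
- If $J_i=1$, then $U_i-a_i\le\tau_i-2r$ and $U_i^\circ>\tau_i+r$. Both sides equal one.
- If $J_i=-1$, then $U_i-a_i>\tau_i+2r$ and $U_i^\circ\le\tau_i-r$. Both sides equal zero.

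The $J_i$ are independent. Each equals $\operatorname{sign}(a_i)$ with probability $|a_i|$ and is zero otherwise, so it has mean $a_i$ and variance at most $r$. Write $\Phi(U)=\inf_S\|\Pi(\rho(w)+a)\|_n$, viewed as a function of $U=(U_1,\dots,U_n)$. Because $J$ does not depend on $w$, (7) gives

$$E\Big|\inf_S\|\Pi\rho(w+a)\|_n-\Phi(U^\circ)\Big|\le E\|\Pi(J-a)\|_n\le\Big(r\sum_ic_i^2\Big)^{1/2}\le\sqrt{kr/n}.\tag{8}$$

*Step 3: Concentration.* Condition on the set $B=\{i:U_i\in I_i\}$ and on $(U_i)_{i\notin B}$. The vectors $U$ and $U^\circ$ have the same conditional law, under which the coordinates in $B$ are independent. Hence $\Phi(U)$ and $\Phi(U^\circ)$ have the same conditional mean. By (I4), each has conditional variance at most $\frac14\sum_{i\in B}c_i^2$. Since $P(i\in B)\le4r$, this bound has expectation at most $kr/n$. Therefore

$$E|\Phi(U^\circ)-\Phi(U)|\le2\sqrt{kr/n}.\tag{9}$$

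Adding (6), (8) and (9) proves the lemma. ■

PROOF OF PROPOSITION 4.1: Assumption 4.2(iii) gives $j\lesssim E\|q\|^2\le\xi^2$, and $\|h\|_\infty\lesssim\xi\|h\|_2$ on $\operatorname{span}q$. Applying the latter to the function component of $\hat\alpha-\alpha_n$, with $\alpha_n$ as in the proof of Theorem 3.1, yields $\|\hat\alpha-\alpha_0\|_\infty=O_p(\xi\delta)$.

Since $k\le n\delta^2$, Assumption 4.2(iv) gives

$$\xi\delta=o(n^{-1/4}),\qquad nk\xi\delta^3\le n^2\xi\delta^5\lesssim\xi k^{5/2}n^{-1/2}+n^2\xi b^5\to0 .$$

We may therefore choose a nonrandom $r=r_n$ such that

$$\xi\delta=o(r),\qquad r=o(n^{-1/4}),\qquad nkr\delta^2\to0 .$$

Put $\omega=\sqrt{kr/n}$ and $\epsilon=\sqrt{\delta\omega}$. Then $\epsilon=o(n^{-1/2})$, and in particular $\epsilon=o(r)$. With probability tending to one, $\hat\alpha$ lies in the nonrandom compact set

$$\mathcal N=\{\alpha\in\mathcal A_n:\|\alpha-\alpha_0\|_\infty\le r,\ \|\alpha-\alpha_0\|_2\le r/\xi\}.$$

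*Step 1: The first order condition.* Define

$$\mathcal S=\{(\alpha,\tilde\alpha)\in\mathcal N\times\mathcal A_n:\|\tilde\alpha-\alpha-\epsilon v\|_\infty\le\epsilon r\}.$$

With probability tending to one, $\mathcal S$ contains a pair $(\hat\alpha,\tilde\alpha)$. Under (b), take $\tilde\alpha=\hat\alpha+\epsilon v_n$. Under (a), use Assumption 3.4(iii) to choose $\alpha_n^+\in\mathcal A_n$ within $O(b)$ of $\alpha_0+cv$, and take $\tilde\alpha=\hat\alpha+(\epsilon/c)(\alpha_n^+-\hat\alpha)$. This point lies in $\mathcal A_n$ by convexity, and $\|\tilde\alpha-\hat\alpha-\epsilon v\|_\infty=O_p(\epsilon\xi\delta)=o_p(\epsilon r)$.

By (4) and (5), there is a constant $C$ such that, on $\mathcal S$,

$$\|w_\alpha\|_\infty\le Cr,\qquad\|\epsilon g\|_\infty\le Cr,\qquad\|w_{\tilde\alpha}-w_\alpha-\epsilon g\|_\infty\le C\epsilon r .$$

Conditionally on $Z_1,\dots,Z_n$, apply Lemma 4.1 to the pairs $(w_\alpha,w_{\tilde\alpha})$. Use $\tau_i=T_i$, radius $Cr$, and

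$$a_i=\epsilon g(Z_i)1\{2Cr\le T_i\le1-2Cr\},\qquad\sigma_i=C\epsilon r+|\epsilon g(Z_i)-a_i| .$$

Since $T$ has a bounded density, $E\|\sigma\|_n^2\lesssim\epsilon^2r$. Thus both $\sqrt k\|\sigma\|_n$ and $\|a-\epsilon g\|_n$ are $O_p(\omega)$. The definition of $\hat\alpha$ and the lemma give

$$\|\Pi\hat\rho\|_n\le\inf_{\mathcal S}\|\Pi\rho_{\tilde\alpha}\|_n\le\inf_{\mathcal S}\|\Pi(\rho_\alpha+a)\|_n+O_p(\omega)\le\|\Pi(\hat\rho+\epsilon g)\|_n+O_p(\omega).$$

Using $x^2-y^2\le2x(x-y)$ and $\|\Pi\hat\rho\|_n=O_p(\delta)$, we obtain

$$-2\epsilon\langle g,\Pi\hat\rho\rangle_n-\epsilon^2\|\Pi g\|_n^2=\|\Pi\hat\rho\|_n^2-\|\Pi(\hat\rho+\epsilon g)\|_n^2\le O_p(\delta\omega)=O_p(\epsilon^2).$$

The direction $-v$ is also feasible, so $\langle g,\Pi\hat\rho\rangle_n=O_p(\epsilon)$. Since $\Pi g_n=g_n$, it follows that

$$E_n[g_n\hat\rho]=\langle g_n,\Pi\hat\rho\rangle_n=O_p(\epsilon+b\delta)=o_p(n^{-1/2}).\tag{10}$$

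*Step 2: Linearization.* Let $\phi_\alpha=g_n(\rho_\alpha-\rho_0)$. These functions are uniformly bounded, and on $\mathcal N$ we have $E\phi_\alpha^2\lesssim E|w_\alpha|\lesssim r/\xi$ by (3) and (4).

The set $\mathcal N$ is bounded in a normed space of dimension $j+d_\theta$. It therefore contains a $1/n$-net for $\|\cdot\|_\infty$ whose log-cardinality is $O(j\log n)$. If $\alpha$ is within $1/n$ of the net point $\bar\alpha$, then (3) and (4) give

$$|\phi_\alpha-\phi_{\bar\alpha}|\lesssim\chi_{\bar\alpha}:=1\{|U-T-w_{\bar\alpha}(Z)|\le C/n\},\qquad E\chi_{\bar\alpha}\le2C/n .$$

Hence $|(E_n-E)\phi_\alpha|\lesssim|(E_n-E)\phi_{\bar\alpha}|+|(E_n-E)\chi_{\bar\alpha}|+1/n$. Applying (I3) to the $\phi_{\bar\alpha}$ and $\chi_{\bar\alpha}$, and using $j\lesssim\xi^2$, we obtain

$$\sqrt n\,E\sup_{\alpha\in\mathcal N}|(E_n-E)\phi_\alpha|\lesssim\sqrt{r\xi\log n}+\frac{\xi^2\log n}{\sqrt n}\to0.\tag{11}$$

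To see the convergence, note that $k^2\xi^4=o(n)$ gives $r\xi=o(k^{-1/2})$ and $\xi^2/\sqrt n=o(k^{-1})$. Moreover, $b_{p,n}=o(n^{-1/4})$ forces $k$ to grow at least as fast as a power of $n$.

For $\alpha\in\mathcal N$, (3) shows that $W_\alpha$ differs from $w_\alpha$ by $O(r)$, and only where $t$ is within $O(r)$ of $0$ or $1$. So $E|W_\alpha-w_\alpha|\lesssim r^2$. Together with (5), this gives, uniformly on $\mathcal N$,

$$E\phi_\alpha=E[g_nW_\alpha]=E[g\,D(\alpha-\alpha_0)]+O(r^2+br),\tag{12}$$

and the remainder is $o(n^{-1/2})$. Finally, $E[\rho_0|Z]=0$ implies $E_n[(g_n-g)\rho_0]=O_p(b/\sqrt n)$. Substituting this and (10)–(12) into $E_n[g_n\hat\rho]=E_n[g_n\rho_0]+E_n\phi_{\hat\alpha}$ proves the proposition. ■

PROOF OF THEOREM 4.1: By Assumptions 4.1(ii), 4.2(ii) and F, Proposition 4.1 applies to $v^\lambda$, for which $g=\lambda'\Gamma^{-1}R$. By (2), its left side equals $\lambda'(\hat\theta-\theta_0)$. Letting $\lambda$ range over the unit vectors gives the linear representation. Since $E[\rho_0|Z]=0$ and $E[\rho_0^2|Z]=T(1-T)$, the central limit theorem gives the limit. ■

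PROOF OF PROPOSITION 4.2: Here $Y=U$, $f=1$ and $\mathcal A_n=\mathcal A$. Take $\kappa=2$. Assumptions 2.1, 3.1, 3.3, 3.4(i), 3.4(iii) and 4.2(i) are immediate. If $m_\alpha=m_{\alpha_0}$ almost everywhere, then equality holds everywhere by continuity. Setting $x=0$ gives $a=0$, and then $\theta=0$. This verifies Assumption 2.2.

The space $\bar{\mathcal H}$ is spanned by $t$ and $\sin\pi t$, and $Dv=v_\theta x\sin\pi t+v_h$. With $\nu=E[T(1-T)\sin^2\pi T]>0$, we find

$$h^*=\tfrac12\sin\pi t,\qquad R=(x-\tfrac12)\sin\pi t,\qquad\Gamma=\tfrac1{24},\qquad\Omega=\tfrac{\nu}{12},\qquad\Sigma=48\nu .$$

Each $m_\alpha(x,\cdot)$ maps $[0,1]$ onto itself, so $W_\alpha=m_\alpha-t$. Its derivatives of each order are bounded uniformly in $\alpha$, and $R$ is also smooth. Polynomial approximation therefore gives Assumptions 3.2(ii) and 4.1(ii) with $r_p=r_q=20$, so that $b\asymp n^{-1}$.

We have $E[pp']=I$, while $E[qq']$ is block diagonal, with one fixed nonsingular block and one block $\frac12I$. Also $\xi_{p,n}\lesssim k$ and $\xi^2\le j$. The remaining numbered assumptions follow.

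The direction $v=(1,0)$ satisfies (a), and $g=x\sin\pi t$ is smooth. Writing $\hat h=u+\hat a\sin\pi u$, Proposition 4.1 gives

$$\hat\theta/6+\hat a/4=-E_n[g\rho_0]+o_p(n^{-1/2}).$$

Because $\hat a\ge0$, we have $\sqrt n\,\hat\theta\le-6\sqrt n\,E_n[g\rho_0]+o_p(1)$. The right side converges in law to $N(0,12\nu)$. Hence

$$\limsup_nP(\sqrt n\,\hat\theta>1)\le P(N(0,12\nu)>1)<P(N(0,48\nu)>1),$$

which rules out the limit $N(0,\Sigma)$.

If $a$ ranges over $[-\frac1{10},\frac1{10}]$, the verification of the numbered assumptions is unchanged, and $v^\lambda=(24\lambda,-12\lambda\sin\pi t)$ satisfies (a). ■
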